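# The cost of dimension in Newton-type distributed optimization with max-norm compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two compressors that transmit the fewest bits in the experiments of Das and Dey on CoNet-GIANT are a $b$-bit stochastic quantizer and the norm-sign operator. Both are scaled by the maximum norm. Euclidean convergence theory charges them a slowdown of at least $\sqrt p$ and $p$, respectively, in dimension $p$. This article asks how much of that cost is real. For the unmodified stochastic quantizer on $n$ agents, the slowdown is $O((\log np)^{2/5})$, globally for quadratic objectives and locally for $C^2$ objectives. It is $O(p^{2/5})$ globally for general smooth strongly convex objectives. For the norm-sign operator it is $O(\sqrt p)$. The orders $(\log p)^{2/5}$ and $\sqrt p$ are optimal over the classes of max-norm compressors with and without independent unbiased errors. The norm-sign operator itself suffers a polynomial slowdown under every tuning, already on two-agent quadratics with condition number $2$. The upper bounds also hold for the first-order method C-GT.

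## I. Introduction

Decentralized methods such as LEAD [3], C-GT [2], COLD [4] and CoNet-GIANT [1] save bandwidth by compressing the difference between a local variable and a reference known to the neighbors, an idea also used in DIANA [5]. Their standard guarantees describe a compressor by its relative Euclidean error. This description is unfavorable to operators scaled by $\|u\|_\infty$: one large entry of $u$ causes errors in all the others. Nevertheless, two such operators are the most economical ones in the experiments of [1]. This raises the question studied here: *how does the convergence rate of CoNet-GIANT with these operators actually depend on the dimension?*

Over a whole Euclidean class of compressors, dependence on the Euclidean constant is unavoidable [6]. The known remedies change the compressor, through variable-length coding [7], random rotations [8] or Kashin representations [9]. Non-Euclidean norms appear in the analysis of quantizers with a prescribed shrinking range [4], [10]. Closest in spirit is [11], which goes beyond worst-case variance for centrally aggregated least squares by studying the covariance of the compression noise. To the best of our knowledge, no earlier result gives a polylogarithmic slowdown for these methods with the plain max-norm quantizer at a fixed number of bits.

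Call $1/(1-\lambda)$ the *slowdown* of a linear rate $\lambda^t$, with the condition number and the spectral gap held fixed. Our contributions are the following.

- We prove the upper bounds in Table I (Theorems III.1 and III.2). Neither the algorithm nor the compressors are changed.
- We show that the orders $\sqrt p$ and $(\log p)^{2/5}$ cannot be improved, by any tuning, under the respective assumptions (Theorem IV.1).
- We prove a polynomial lower bound for the norm-sign operator itself (Theorem IV.2). Random rounding therefore gives an exponential advantage that the Euclidean constants do not show.

| Compressor | Objectives | Slowdown certified by [1] | This article |
|---|---|---|---|
| $b$-bit quantizer, fixed $b\ge2$ | quadratic, or $C^2$ locally | $\Omega(\sqrt p)$ | $O((\log np)^{2/5})$ |
| $b$-bit quantizer, fixed $b\ge2$ | general | $\Omega(\sqrt p)$ | $O(p^{2/5})$ |
| norm-sign | general | $\Omega(p)$ | $O(\sqrt p)$; $\Omega(p^{1/3})$ for fixed $\alpha_x,\alpha_s$ |

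*Table I. Dependence of the slowdown on the dimension.*

*Organization.* § II states the problem and the assumptions. § III contains the convergence analysis, and § IV the lower bounds. Proofs are collected in Appendix A.

## II. Problem formulation and notations

*Notations.* The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of an array in $\mathbb R^{n\times p}$, and the operator norm of a linear map. Arrays have one row per agent. The forward difference is $\partial v(t)=v(t+1)-v(t)$, and $\|\xi\|_{L^r}=(\mathbb E|\xi|^r)^{1/r}$.

### A. Problem description

The agents minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^p$, and agent $i$ knows only $f_i$. Let $x^*$ be the minimizer and $X^*=\mathbf 1x^{*\top}$. The array $\nabla F(X)$ has rows $\nabla f_i(x_i)$.

### B. Standing assumptions

**Assumption II.1.** The weight matrix $W$ is nonnegative and doubly stochastic, with $\rho=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$. We write $\beta=1-\rho$ and $\mathcal L=I-W$.

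**Assumption II.2.** Each $f_i$ is twice differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$. We write $\kappa=L/\mu$. For the upper bounds we rescale the objectives so that $L=1$.

### C. Compression operators

The two operators of interest are
$$
Q_{\rm sg}(u)=\|u\|_\infty\operatorname{sign}(u),\qquad
Q_b(u)=\frac{\|u\|_\infty}{2^{b-1}}\operatorname{sign}(u)\odot\Big\lfloor\frac{2^{b-1}|u|}{\|u\|_\infty}+\xi\Big\rfloor .
$$
Here $\xi$ is uniform on $[0,1]^p$, and both operators map $0$ to $0$. As in [1], the norm is transmitted exactly. One bit per entry requires $\operatorname{sign}(0)=\pm1$. We give zero entries the sign of the first nonzero entry, so that $Q_{\rm sg}$ is odd. The upper bounds do not depend on this convention; for the lower bound see Remark A.1.

We use the following properties, where $\theta,\delta\in(0,1]$ and $\alpha\in(0,1]$ is the scaling parameter of the compression module. Different calls may use different operators.

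- **(C1)** $\|Q(u)-u\|_\infty\le\theta\|u\|_\infty$.
- **(C2)** $\|u-\alpha Q(u)\|_\infty\le(1-\delta)\|u\|_\infty$.
- **(C3)** Given the past, the entries of all compression errors of an iteration are independent and have mean zero.

If $\theta<1$, then (C1) implies (C2) with $\delta=\alpha(1-\theta)$. Thus $Q_b$ with $b\ge2$ satisfies (C1)–(C3), with $\theta=2^{1-b}$. For $\alpha<1$, the operator $Q_{\rm sg}$ satisfies (C1) and (C2), with $\theta=1$ and $\delta=\min\{\alpha,1-\alpha\}$. None of these constants involves $p$.

**Remark II.1.** The analysis in [1] assumes $\mathbb E\|Q(u)/r_2-u\|^2\le(1-\delta_2)\|u\|^2$ and $\alpha\le1/r_2$. Its comparison matrix has a diagonal entry of at least $1-\delta_2$. Testing $Q_{\rm sg}$ near $u=e_1$ gives $\delta_2\le1/p$ and $\alpha<2/p$. For $Q_b$ and $p\ge4/\theta^2$, the vector $(1,p^{-1/2},\dots,p^{-1/2})$ has relative variance at least $\theta\sqrt p/8$, whence $\delta_2\le8/(\theta\sqrt p)$. This explains the third column of Table I.

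## III. CoNet-GIANT and its max-norm analysis

### A. Key steps

For $Z\in\{X,S\}$, let $H_z$ be the reference and $U_z=Z-H_z$ the innovation. With $Q$ acting on rows, and the same output used in both formulas, the compression module computes
$$
\widehat Z=H_z+Q(U_z),\qquad H_z(t+1)=H_z+\alpha_zQ(U_z).
$$
The decision variable $X$ and the gradient tracker $S$ obey
$$
\partial X=-\gamma\mathcal L\widehat X-\eta\,\mathsf PS,\qquad
\partial S=-\gamma\mathcal L\widehat S+\partial\big(\nabla F(X)\big).\tag{1}
$$
The map $\mathsf P$ multiplies row $i$ by $P_i=\nabla^2f_i(x_i)^{-1}$. The choice $P_i=I$ gives C-GT, and all results of this section hold for it too. In both cases $I\preceq P_i\preceq\kappa I$.

We allow any initialization with $\mathbf 1^\top S(0)=\mathbf 1^\top\nabla F(X(0))$. Write $E_z=\widehat Z-Z$ for the compression error. The total error is
$$
\mathcal E(t)=\|X(t)-X^*\|+\|S(t)\|+\|U_x(t)\|+\|U_s(t)\|.
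$$

### B. Convergence analysis

Assume (C1) and (C2). In this section and its proofs, $c$ and $C$ are positive constants that depend only on $\kappa,\rho,\delta$. For $0<\gamma\le\delta$ put
$$
\eta=\frac{\beta^2\gamma}{50\kappa^3},\qquad\lambda=1-\frac{\eta}{8\kappa}.\tag{2}
$$
We distinguish three cases.

- **(a)** No further assumption. Set $\Lambda=\theta^2p$ and $\omega=1$.
- **(b)** (C3) holds. Set $\Lambda=\theta^2p$ and $\omega=\sqrt\gamma$.
- **(c)** (C3) holds and the $f_i$ are quadratic. Set $\Lambda=\theta^2\ln(enp)$ and $\omega=\sqrt\gamma$.

In (a) and (b), let $|Z|=(\sum_i\|z_i\|_\infty^2)^{1/2}$ and $r=2$. In (c), let $|Z|=\max_{i,j}|Z_{ij}|$ and $r=2\ln(enp)$. For a finite horizon $T$ define
$$
m_z=\max_{0\le t\le T}\lambda^{-t}\big\|\,|U_z(t)|\,\big\|_{L^r},\qquad K=\sqrt{1+\Lambda}.
$$

**Lemma III.1.** *In each of the three cases,*
$$
\begin{aligned}
m_x&\le C\big(\mathcal E(0)+\gamma m_x+\gamma\omega K(m_x+m_s)\big),\\
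m_s&\le C\big(\mathcal E(0)+\gamma m_s+\gamma Km_x+\gamma\omega K(m_x+m_s)\big).
\end{aligned}\tag{3}
$$
*Moreover, for $t\le T$,*
$$
\|\mathcal E(t)\|_{L^2}\le C\lambda^t\big(\mathcal E(0)+\sqrt{np}\,(m_x+m_s)\big).\tag{4}
$$

*Sketch of the proof.* The innovations contract in the maximum norm at a dimension-free rate, and they are driven by $\partial X$ and $\partial S$. The dimension enters only when a Hessian, or its inverse, gathers many small errors into one coordinate. This can amplify them by $\sqrt p$. If the errors are independent and the Hessians are fixed, the amplification is only of order $\sqrt{\log np}$. Errors that act through the state are averaged over about $1/\gamma$ iterations, which gains the factor $\omega$. The details are in Appendix A-B. The small-gain format follows [12].

**Theorem III.1.** *Let $\eta,\lambda$ be given by (2). Suppose that $\gamma\le c(1+\Lambda)^{-1/2}$ in case (a), or $\gamma\le c(1+\Lambda)^{-2/5}$ in cases (b) and (c). Then, for every initialization and every $t$,*
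$$
\|\mathcal E(t)\|_{L^2}\le C\sqrt{np}\,\gamma^{-1/4}\lambda^t\,\mathcal E(0).
$$

*Proof.* Put $m=m_x+\sqrt\omega\,m_s$, which is finite because $T$ is. Adding the first inequality of (3) to $\sqrt\omega$ times the second gives
$$
m\le C\mathcal E(0)+C\big(\gamma+\gamma\sqrt\omega K\big)m .
$$
The product $\gamma\sqrt\omega K$ equals $\gamma K$ in case (a) and $\gamma^{5/4}K$ otherwise. For small $c$, the coefficient of $m$ on the right is at most $1/2$. Hence $m\le C\mathcal E(0)$ uniformly in $T$, and (4) completes the proof. ∎

**Remark III.1.** Since $1-\lambda$ is a constant multiple of $\gamma$, the largest admissible step gives the global upper bounds of Table I. In case (c), the rate becomes dimension-free once $b\ge\frac12\log_2\ln(enp)+O(1)$. A bounded Euclidean constant requires $b\ge\frac12\log_2p-O(1)$.

The rate of case (c) persists near the solution of a nonquadratic problem, such as regularized logistic regression.

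**Theorem III.2.** *Let the $f_i$ be $C^2$, assume (C1)–(C3), and choose $\gamma,\eta$ as in case (c) of Theorem III.1. For every $\pi\in(0,1)$ there are $\varrho,K_0>0$, depending on $\pi$, the problem and the steps, with the following property. If $\mathcal E(0)\le\varrho$, then with probability at least $1-\pi$,*
$$
\mathcal E(t)\le K_0\big(1-\eta/(16\kappa)\big)^t\mathcal E(0)\qquad\text{for all }t.
$$

The proof is in Appendix A-C. The required neighborhood can be reached by first using the smaller steps of case (b).

## IV. Worst-case instances

Let $n=2$ and $W=\frac12\mathbf 1\mathbf 1^\top$. Consider any tuning $\eta>0$ and $\gamma,\alpha_x,\alpha_s\in(0,1]$ of CoNet-GIANT. For $\nu\in(0,1)$, say that the tuning *attains the gap $\nu$* for a family of compressors if
$$
\|\mathcal E(t)\|_{L^2}=O\big((1-\nu)^t\big)
$$
for all compressors in the family, all quadratic problems with $\kappa\le2$, and all initializations. The implied constant may depend on all of these.

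**Theorem IV.1.** *Fix $\theta\in(0,1)$ and let $p$ be sufficiently large.*

1. *A gap attained for all compressors satisfying (C1) obeys $\nu\le C_\theta\,p^{-1/2}$.*
2. *A gap attained for all compressors satisfying (C1) and (C3) obeys $\nu\le C_\theta(\ln p)^{-2/5}$.*

These bounds match cases (a) and (c) of Theorem III.1. The next result concerns the norm-sign operator alone.

**Theorem IV.2.** *There is an absolute constant $C$ such that, for $p\ge2$, every gap attained with $Q_{\rm sg}$ obeys*
$$
\nu\le\min\big\{\alpha_x,\ \alpha_s,\ C(\alpha_x\alpha_sp)^{-1/3}\big\}.
$$
*In particular, $\nu=O(p^{-1/3})$ for fixed $\alpha_x,\alpha_s$, and $\nu=O(p^{-1/5})$ for every tuning.*

Both theorems are proved in Appendix A-D.

**Remark IV.1.** Within the range $\alpha<2/p$ of the Euclidean theory, the slowdown of $Q_{\rm sg}$ really is at least $p/2$. The improvement to $\sqrt p$ requires leaving that range, as the logistic experiments of [1] do with $\alpha=1/2$.

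## V. Conclusion

Euclidean constants overstate the dimension dependence of both max-norm compressors. For stochastic rounding on quadratics, and locally on $C^2$ objectives, they overstate it exponentially. For the norm-sign operator a polynomial cost remains.

Three questions are left open:

- the exact exponent for $Q_{\rm sg}$ with fixed $\alpha_x,\alpha_s\in(0,1)$, which lies in $[1/3,1/2]$;
- the optimality of $p^{2/5}$ for general objectives;
- whether $Q_b$ itself attains the logarithmic lower bound of its class.

The dependence on $\kappa$ and $\rho$ has not been optimized. Our conditions do not certify the particular steps used in the experiments of [1], nor the choice $\alpha=1$ for $Q_{\rm sg}$.

## Appendix A. Proofs

### A. Technical results

We use two published inequalities.

- For martingale differences $d_j$ and $r\ge2$, we have $\|\sum d_j\|_{L^r}^2\le(r-1)\sum\|d_j\|_{L^r}^2$ [14].
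- Let $\xi_j$ be independent uniform signs and $\sum c_j^2=1$. The distribution function of $\sum c_j\xi_j$ differs from the standard normal one by at most $\sum|c_j|^3\le\max|c_j|$ (Berry–Esseen, with the constant of [15]).

Define
$$
G(X)=\nabla F(X)-\nabla F(X^*),\qquad R=S-G(X),\qquad V=(X-X^*,R).
$$
Then $\mathbf 1^\top R=0$, and (1) takes the form
$$
\partial X=-\gamma\mathcal LX-\eta\mathsf PS+B_x,\qquad\partial R=-\gamma\mathcal LS+B_r,\qquad S=R+G(X),\tag{5}
$$
with $B=(B_x,B_r)=-\gamma(\mathcal LE_x,\mathcal LE_s)$.

**Lemma A.1.** *Let $\gamma\in(0,1]$, let $\eta$ be as in (2), and put $\lambda_0=1-\eta/(4\kappa)$. Consider (5) with arbitrary symmetric $I\preceq P_i(t)\preceq\kappa I$ and arbitrary inputs, subject to $\mathbf 1^\top R(0)=\mathbf 1^\top B_r(t)=0$. Then*
$$
\|V(t)\|\le C\lambda_0^t\|V(0)\|+C\sum_{j<t}\lambda_0^{t-1-j}\|B(j)\|.
$$

*Proof.* We use the error decomposition of [13], but measure optimality by function values. The reason is that a preconditioned step need not contract the Euclidean distance. With bars denoting averages over agents, put
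$$
e_o=\sqrt{2n(f(\bar x)-f(x^*))},\qquad e_c=\|X-\mathbf 1\bar x^\top\|,\qquad e_g=\|S-\mathbf 1\bar s^\top\|.
$$
Smoothness gives $\|\nabla f\|^2\le2(f-f(x^*))$, so $\sqrt{2(f-f(x^*))}$ is $1$-Lipschitz. Since $\bar s=\frac1n\sum_i\nabla f_i(x_i)$,
$$
\|S-\mathbf 1\nabla f(\bar x)^\top\|\le e_c+e_g,\qquad\|S\|\le\Sigma:=e_o+e_c+e_g .
$$
We have $I\preceq\bar P\preceq\kappa I$ and $\eta\kappa\le1$. Hence the step $-\eta\bar P\nabla f(\bar x)$ decreases $f$ by at least
$$
\tfrac\eta2\|\nabla f(\bar x)\|^2\ge\tfrac\eta\kappa\big(f(\bar x)-f(x^*)\big).
$$
The matrix $I-\gamma\mathcal L$ contracts arrays with zero column sums by the factor $1-\gamma\beta$. Also
$$
\|\partial G(X)\|\le\|\partial X\|\le2\gamma e_c+\eta\kappa\Sigma+\|B_x\|.
$$
Therefore
$$
\begin{aligned}
\partial e_o&\le-\tfrac\eta{2\kappa}e_o+\eta\kappa(e_c+e_g)+\|B_x\|,\\
\partial e_c&\le-\gamma\beta e_c+\eta\kappa\Sigma+\|B_x\|,\\
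\partial e_g&\le-\gamma\beta e_g+2\gamma e_c+\eta\kappa\Sigma+\|B_x\|+\|B_r\|.
\end{aligned}
$$
Let $\Phi=\frac{20\kappa^2}\beta e_o+\frac4\beta e_c+e_g$. Using $25\kappa^3\eta/\beta=\gamma\beta/2$, we obtain
$$
\partial\Phi\le-\tfrac{5\kappa\eta}\beta e_o-\gamma e_c-\tfrac{\gamma\beta}2e_g+C\|B\|\le-\tfrac\eta{4\kappa}\Phi+C\|B\|.
$$
Finally, $\|X-X^*\|\le\sqrt\kappa\,e_o+e_c$ and $\|R\|\le e_g+\|X-X^*\|$, while $\Phi\le C\|V\|$. Thus $\Phi$ and $\|V\|$ are equivalent, and iteration proves the claim. ∎

### B. Proof of Lemma III.1

For a process $Y$, put
$$
[Y]=\max_t\lambda^{-t}\big\|\,|Y(t)|\,\big\|_{L^r},
$$
and define $[\![Y]\!]$ in the same way with the Frobenius norm. The maximum is over $t\le T$ for states, and over $t<T$ for increments and compression errors. We repeatedly use
$$
\sum_{j<t}\lambda_0^{t-1-j}\lambda^j\le\frac C\gamma\lambda^t,\qquad
\sum_{j<t}\lambda_0^{2(t-1-j)}\lambda^{2j}\le\frac C\gamma\lambda^{2t},\tag{6}
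$$
together with $1-\gamma\beta\le\lambda_0$, $\|S\|\le C\|V\|$ and $\|V(0)\|\le C\mathcal E(0)$.

**Step 1: The innovations.** Both choices of $|\cdot|$ satisfy $|Z|\le\|Z\|\le\sqrt{np}\,|Z|$ and $|\mathcal LZ|\le2|Z|$. By (C1), $[E_z]\le\theta m_z$. By (C2),
$$
|U_z(t+1)|\le(1-\delta)|U_z(t)|+|\partial Z(t)|.
$$
Since $\lambda\ge1-\delta/2$, it follows that
$$
m_z\le\mathcal E(0)+\tfrac2\delta[\partial Z].\tag{7}
$$

**Step 2: Cases (a) and (b).** Here $[\![E_z]\!]\le\sqrt\Lambda\,m_z$. Define
$$
N_z(0)=0,\qquad N_z(t+1)=(I-\gamma\mathcal L)N_z(t)-\gamma\mathcal LE_z(t).
$$
These arrays have zero column sums. In case (a), the first sum in (6) gives $[\![N_z]\!]\le C\sqrt\Lambda\,m_z$. In case (b), the cross term has mean zero, so
$$
\mathbb E\|N_z(t+1)\|^2\le\lambda_0^2\,\mathbb E\|N_z(t)\|^2+4\gamma^2\,\mathbb E\|E_z(t)\|^2 .
$$
The second sum in (6) then gains a factor $\sqrt\gamma$. In both cases, $[\![N_z]\!]\le C\omega\sqrt\Lambda\,m_z$.

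Set $X'=X-N_x$, $R'=R-N_s$ and $S'=R'+G(X')$. These variables satisfy (5) with the original matrices $P_i(t)$ and the inputs
$$
B_x=-\eta\mathsf P(S-S'),\qquad B_r=-\gamma\mathcal L\big(G(X)-G(X')\big).
$$
Here $\|B\|\le C\gamma(\|N_x\|+\|N_s\|)$. Lemma A.1 and (6) give
$$
[\![V]\!]\le C\mathcal E(0)+C\omega\sqrt\Lambda\,(m_x+m_s),
$$
which implies (4). From (1),
$$
\begin{aligned}
[\partial X]&\le2\gamma m_x+C\gamma[\![V]\!],\\
[\![\partial X]\!]&\le2\gamma\sqrt\Lambda\,m_x+C\gamma[\![V]\!],\\
[\partial S]&\le2\gamma m_s+C\gamma[\![V]\!]+[\![\partial X]\!].
\end{aligned}
$$
Substitution in (7) proves (3).

**Step 3: Case (c).** We prove a slightly more general statement, needed for Theorem III.2. Let $\mathsf A$ multiply row $i$ by $\nabla^2f_i(x^*)$, and let $P_i^*$ be the preconditioner at $x^*$. Consider (5) with any measurable $G$ and $P_i$ such that
$$
\|G(X)-\mathsf A(X-X^*)\|\le\varepsilon\|X-X^*\|,\qquad\|P_i-P_i^*\|\le\varepsilon,\qquad\varepsilon\le\frac{c\gamma}{\sqrt{np}}.\tag{8}
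$$
Quadratic objectives correspond to $\varepsilon=0$. Under (8),
$$
V(t+1)=\mathcal AV(t)-\gamma(\mathcal LE_x,\mathcal LE_s)(t)+D(t),\qquad\|D(t)\|\le C\varepsilon\gamma\|V(t)\|.
$$
Here $\mathcal A$ is a fixed linear map, and all terms lie in the subspace $\mathbf 1^\top R=0$. Lemma A.1, applied to the quadratic models of the $f_i$, gives $\|\mathcal A^j\|\le C\lambda_0^j$ on this subspace. Using (6) and absorbing the term $C\varepsilon[\![V]\!]$, we obtain
$$
[\![V]\!]\le C\mathcal E(0)+C\sqrt{np}\,(m_x+m_s).
$$
This proves (4), and it also gives
$$
\varepsilon[\![V]\!]\le C\mathcal E(0)+C\gamma(m_x+m_s).\tag{9}
$$

Let $\mathcal C$ be a fixed linear map into $\mathbb R^{n\times p}$ with $\|\mathcal C\|\le C$. The contribution of the compression errors to one entry of $\mathcal CV(t)$ has the form
$$
\sum_{j<t}\big\langle c_j,(E_x,E_s)(j)\big\rangle,\qquad\|c_j\|\le C\gamma\lambda_0^{t-1-j},
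$$
with deterministic $c_j$. Order the scalar errors by time, and arbitrarily within each iteration. By (C3) they are martingale differences, and each entry of $E_z(j)$ has $L^r$ norm at most $\theta m_z\lambda^j$. By [14] and (6), the displayed sum has $L^r$ norm at most
$$
C\theta\sqrt{r\gamma}\,(m_x+m_s)\lambda^t .
$$
Taking the maximum over $np$ entries costs a factor $(np)^{1/r}\le\sqrt e$. Including the initial state and $D$, we get
$$
[\mathcal CV]\le C\mathcal E(0)+C\sqrt{\gamma\Lambda}\,(m_x+m_s)+C\varepsilon[\![V]\!].\tag{10}
$$
The same argument within one iteration gives $[\mathsf A\mathcal LE_x]\le C\sqrt\Lambda\,m_x$.

For two maps $\mathcal C_1,\mathcal C_2$ of this kind,
$$
\begin{aligned}
\partial X&=-\gamma\mathcal LE_x+\gamma\mathcal C_1V+D_1,\\
\partial S&=-\gamma\mathcal LE_s-\gamma\mathsf A\mathcal LE_x+\gamma\mathcal C_2V+D_2,
\end{aligned}
$$
where $\|D_1(t)\|\le C\varepsilon\gamma\|V(t)\|$ and $\|D_2(t)\|\le C\varepsilon(\|V(t)\|+\|V(t+1)\|)$. Combining these identities with (7), (9) and (10) proves (3). ∎

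### C. Proof of Theorem III.2

By continuity of the Hessians, (8) holds on some ball $\|X-X^*\|\le\varrho'$. Outside this ball, replace $G(X)$ by $\mathsf A(X-X^*)$ and $P_i$ by $P_i^*$. Step 3 and the proof of Theorem III.1 apply to the modified recursion. They give $\|\mathcal E(t)\|_{L^2}\le C'\lambda^t\mathcal E(0)$ for a finite $C'$.

Put $\lambda_1=(1+\lambda)/2=1-\eta/(16\kappa)$. By Markov's inequality,
$$
\mathbb P\big(\exists t:\ \mathcal E(t)>K_0\lambda_1^t\mathcal E(0)\big)\le(C'/K_0)^2\sum_{t\ge0}(\lambda/\lambda_1)^{2t}.
$$
Choose $K_0\ge1$ so that the right side is at most $\pi$, and set $\varrho=\varrho'/K_0$. Outside this event, the modified trajectory stays in the ball and therefore coincides with the original one. ∎

### D. Proofs of Theorems IV.1 and IV.2

**Step 1: Reduction to one agent.** Take $f_1=f_2=\frac12x^\top Ax$ and give the agents opposite initial states. Adding opposite linear terms to $f_1,f_2$ turns this into the standard initialization $S(0)=\nabla F(X(0))$, without changing the trajectory.

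The averages of $X$ and $S$ remain zero. Let $x,s,u_z$ be the variables of agent 1, and let $e_z$ be half the difference of the two agents' compression errors. Then
$$
(\partial+\gamma)x=-\gamma e_x-\eta A^{-1}s,\qquad(\partial+\gamma)s=-\gamma e_s+A\,\partial x.\tag{11}
$$
Write $\chi(w)=(w+\gamma)^2+\eta w$.

**Step 2: Restrictions from error-free trajectories.** The identity compressor belongs to both families of Theorem IV.1. The operator $Q_{\rm sg}$ is also exact when $A=I$ and all coordinates are equal. Error-free trajectories include the following three modes.

- A common mode of the two agents has multiplier $1-\eta$.
- With $X=S=0$, a nonzero reference $H_z$ has multiplier $1-\alpha_z$.
- Since $\chi(-\gamma)<0<\chi(0)$, system (11) has a multiplier $1-w_0$ with $0<w_0<\gamma$ and $\eta w_0=(\gamma-w_0)^2\le\gamma^2$.

Every attained gap therefore satisfies
$$
\eta<2,\qquad\nu\le\min\{\alpha_x,\alpha_s\},\qquad\nu\le\tau:=\min\{\eta,\gamma^2/\eta\}\le\gamma.\tag{12}
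$$

**Step 3: The Hessian.** A *block* consists of one head coordinate, indexed by $\circ$, and $k^2$ tail coordinates. Let $\mathbf e_\circ$ be the unit vector of the head. Let $\phi$ equal $1/k$ on the tail and $0$ on the head. On a block, set
$$
A=I+\tfrac13\big(\mathbf e_\circ\phi^\top+\phi\mathbf e_\circ^\top\big).
$$
Its eigenvalues lie in $[2/3,4/3]$, and
$$
(Av)_\circ=v_\circ+\tfrac13\phi^\top v,\qquad(A^{-1}v)_\circ=\tfrac98v_\circ-\tfrac38\phi^\top v.
$$
If the compressor is exact on the head, elimination in (11) gives
$$
\chi(\partial)x_\circ=-\tfrac38\eta\gamma\,\phi^\top e_s,\qquad
\chi(\partial)s_\circ=-\tfrac13\gamma\,\partial(\phi^\top e_x),\qquad
(\partial+\alpha_z)u_{z,\circ}=\partial z_\circ.\tag{13}
$$

**Step 4: Proof of Theorem IV.1(1).** Use one block, with $k=\sqrt{p-1}$. Let $Q$ add $\theta u_\circ$ to every tail entry of $u$. Then (C1) holds and $\phi^\top e_z=\theta ku_{z,\circ}$.

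We look for a trajectory proportional to $(1+w)^t$ with $w>0$. For errors of this form, (11) and the innovation recursions have a unique solution of the same form, because $\chi(w)>0$ and $w+\alpha_z>0$. By (13), nonzero errors can be chosen consistently with $Q$ if
$$
\chi(w)^2(w+\alpha_x)(w+\alpha_s)=\tfrac18\theta^2k^2\eta\gamma^2w^3 .
$$
At $w=0$ the left side is the larger one. At $w=\gamma$, the ratio of the right side to the left is at least
$$
\frac{\theta^2k^2\eta\gamma^3}{32(4\gamma+\eta)^2}\ge\frac{\theta^2k^2\tau^2}{800}.
$$
If $\tau>29/(\theta k)$, there is thus a positive root, and a divergent trajectory. Hence $\nu\le\tau\le29/(\theta k)$. ∎

**Step 5: Proof of Theorem IV.1(2).** By (12), we may assume $\tau\ge C_\theta(\ln p)^{-2/5}$ for a large constant $C_\theta$. Take $k=\lfloor p^{1/4}\rfloor$ and at least $\sqrt p/2$ disjoint blocks, with $A=I$ on any remaining coordinates.

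The compressor for the variable $z$ has a threshold $a_z>0$. If $\|u\|_\infty\ge a_z$, it adds independent uniform errors $\pm\theta a_z$ to the tail entries. Otherwise it is exact. This satisfies (C1) and (C3).

Consider the auxiliary linear system in which these errors are always added. Call time $t$ *good* if, for both $z$, some head satisfies $|u_{z,\circ}(t)|\ge a_z$. The two agents have opposite head innovations. Hence the true and auxiliary systems coincide as long as all times are good.

*Response to the errors.* Put $\sigma=\gamma+\eta$ and $J=\lfloor1/(8\sigma)\rfloor+1$. Apply a unit impulse in $\phi^\top e_s$ at time $0$, and divide the response by $-\frac38\eta\gamma$. By (13), $v=\partial x_\circ$ satisfies
$$
x_\circ(1)=0,\qquad v(1)=1,\qquad\partial v=-(2\gamma+\eta)v-\gamma^2x_\circ\quad(t\ge1).
$$
By induction, $v(j)\in[1/2,1]$ for $1\le j\le J$. Indeed, on this range $0\le x_\circ\le1/(8\sigma)$, so each decrement of $v$ lies in $[0,3\sigma]$. Since
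$$
v(j)=u_{x,\circ}(j+1)-(1-\alpha_x)u_{x,\circ}(j),
$$
the normalized response satisfies $\sum_{j\le J+1}u_{x,\circ}(j)^2\ge J/16$.

Let $t>J+1$, and condition on the errors before time $t-J-1$. In each block, $u_{x,\circ}(t)$ is a constant plus a weighted sum of independent signs, with standard deviation at least $c_1\theta a_s\eta\gamma/\sqrt\sigma$. Here $c_1>0$ is absolute. The same holds for $u_{s,\circ}(t)$ with standard deviation at least $c_1\theta a_x\gamma$, because it contains the term $-\frac13\gamma\phi^\top e_x(t-1)$. In both sums, each weight is at most $1/k$ times the standard deviation.

Put $y=\frac14\sqrt{\ln p}$ and $a_s=c_1\theta y\gamma a_x$. Since $\eta\gamma^2/\sqrt\sigma\ge\tau^{5/2}/\sqrt2$, our assumption on $\tau$ gives
$$
c_1\theta y\,a_s\eta\gamma/\sqrt\sigma\ge a_x .
$$
Thus each threshold is at most $y$ standard deviations. By Berry–Esseen, for large $p$ each sum exceeds $y$ standard deviations, in the direction of the constant term, with probability at least $p^{-1/8}$. The blocks are independent. Hence time $t$ fails to be good with conditional probability at most
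$$
\epsilon=2\exp(-p^{3/8}/2).
$$

*Initialization.* Start $(x,s)$ on the error-free mode with multiplier $1-w_0$, taking $x(0)=\mathbf e_\circ$ in the first block. Then $s=-(\gamma-w_0)Ax/\eta$. Without errors, $\partial x_\circ$ and $\partial s_\circ$ are nonzero and have constant signs. Give $u_{x,\circ}(0)$ and $u_{s,\circ}(0)$ these signs. By (13), the error-free head innovations never vanish. The added errors are bounded, so for sufficiently small $a_x$ all times $t\le J+1$ are surely good.

*Persistence.* Let $\pi_t$ be the probability that all times up to $t$ are good. Then $\pi_t=1$ for $t\le J+1$, and afterwards
$$
\pi_{t-1}-\pi_t\le\epsilon\,\pi_{t-J-1}.
$$
Since $\sigma\ge\tau$, we have $J\le\ln p$ and $(1-2\epsilon)^{-J}\le2$ for large $p$. Induction gives $\pi_t\ge(1-2\epsilon)\pi_{t-1}$. Therefore
$$
\mathbb E\,\mathcal E(t)^2\ge a_x^2(1-2\epsilon)^t .
$$
This forces $\nu\le2\epsilon\le(\ln p)^{-2/5}$. ∎

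**Step 6: Proof of Theorem IV.2.** Use one block with $k=\sqrt{p-1}$. Start from a nonzero state with equal tail entries and $U_x(0)=U_s(0)=0$. The agents remain opposite and the tail entries remain equal. Denote their common value by the subscript $\bullet$. For such vectors $\phi^\top v=kv_\bullet$, and
$$
(Av)_\bullet=v_\bullet+\frac{v_\circ}{3k},\qquad(A^{-1}v)_\bullet=\frac98v_\bullet-\frac{3v_\circ}{8k}.
$$

Put $\ell=1-\nu/2$, and for scalar sequences define $\|v\|_*^2=\sum_{t\ge0}\ell^{-2t}v(t)^2$. Because the gap $\nu$ is attained, the numbers
$$
M_z=\big\|\,\|u_z\|_\infty\big\|_*
$$
are finite. The forward shift has norm at most $\ell$, and it multiplies the norm by exactly $\ell$ when $v(0)=0$.

Let $q_z=Q_{\rm sg}(u_z)$. Its head and tail components both have norm $M_z$, and
$$
\partial z=\partial u_z+\alpha_zq_z,\qquad\partial\hat z(t)=q_z(t+1)-(1-\alpha_z)q_z(t).
$$
Every component of $\partial z$ and $\partial\hat z$ therefore has norm at most $3M_z$. Since $q_z(0)=0$ and $\nu\le\alpha_z$, we also have
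$$
\|\partial\hat z_\bullet\|_*\ge(\ell-1+\alpha_z)M_z\ge\tfrac12\alpha_zM_z.\tag{14}
$$

Differencing (11) gives
$$
\partial^2x=-\gamma\,\partial\hat x-\eta A^{-1}\partial s,\qquad\partial^2s=-\gamma\,\partial\hat s+A\,\partial^2x .
$$
From here on, $C$ is an absolute constant. The head rows imply
$$
k\|\partial s_\bullet\|_*\le C(M_x/\eta+M_s),\qquad k\|\partial^2x_\bullet\|_*\le C(M_x+M_s).
$$
Insert these bounds in the tail rows, and use (14) and $\eta<2$. The result is
$$
\alpha_x\gamma kM_x\le C(M_x+M_s),\qquad\alpha_s\gamma kM_s\le C(M_x/\eta+M_s).\tag{15}
$$

If $\alpha_z\gamma k\le2C$ for some $z$, then (12) gives $\alpha_x\alpha_s\nu^3k^2\le(\alpha_z\gamma k)^2\le4C^2$.

Otherwise (15) yields
$$
\alpha_x\gamma kM_x\le2CM_s,\qquad\alpha_s\gamma kM_s\le2CM_x/\eta .
$$
The numbers $M_x,M_s$ cannot both vanish, since the state would then be constant and nonzero. Hence both are positive, and multiplication gives $\alpha_x\alpha_s\gamma^2\eta k^2\le4C^2$. By (12), again $\alpha_x\alpha_s\nu^3k^2\le4C^2$.

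Since $k^2\ge p/2$ and $\alpha_x\alpha_s\ge\nu^2$, all assertions of the theorem follow. ∎

**Remark A.1 (Zero entries).** For $\alpha_x,\alpha_s<1$ and almost every $(\eta,\gamma)$, Theorem IV.2 holds under any convention for $\operatorname{sign}(0)$.

To see this, note that the iteration of Step 6 is piecewise linear on $\mathbb R^8$. The determinant of each piece is a polynomial in $(\eta,\gamma)$ that equals $(1-\alpha_x)(1-\alpha_s)$ at the origin. For almost every $(\eta,\gamma)$ all pieces are therefore invertible, and almost every trajectory never meets a zero innovation entry.

For such a trajectory, (14) holds with $\|u_z(0)\|_\infty$ subtracted on the right. If $\alpha_x\alpha_s\nu^3k^2>4C^2$, the argument then bounds $M_x+M_s$ by a fixed multiple of the initial innovations. This fails on a neighborhood of any nonzero state with zero innovations, because there $(\partial x(0),\partial s(0))$ is bounded away from zero.
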